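# The attainable limits of random clique covers: density, clustering and degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random clique cover of Williamson and Tec is a union of cliques whose members are selected using the atoms of a random measure. With the stable beta process it is sparse and has non-vanishing local clustering. We ask which limits can be obtained by changing the measure, and answer this for arbitrary summable weights. The attainable pairs of limiting density and average local clustering coefficient form one explicit curve. Its only sparse point has clustering coefficient one, and no point has clustering coefficient below $2\sqrt2-2$. We also determine all limiting degree distributions, and find that the only attainable power-law exponent is two. We assume no regularity of the weights: convergence of a single graph statistic supplies the regularity that is needed.

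## 1 INTRODUCTION

A prior over graphs is useful to the extent that its parameters control the properties we care about. Three such properties are the density, the average local clustering coefficient and the tail of the degree distribution.

Williamson and Tec (2019) proposed a model aimed at all three. Each potential vertex has a weight, given by an atom of a stable beta process. It joins each of $N$ cliques with probability equal to its weight, and the graph is the union of the cliques. They showed that this graph is sparse and that its clustering coefficient does not vanish, and they suggested trying other selection mechanisms.

The weight sequence is an infinite-dimensional parameter, so one might expect a wide range of behavior. Can it be chosen to give a sparse graph with limiting clustering coefficient $1/2$, or a degree distribution with exponent $3$?

In this paper we show that it cannot, and we determine what is possible. If the density and the clustering coefficient converge as $N\to\infty$, their limits are

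$$\delta(\beta)=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)},\qquad \kappa(\beta)=\mathbf P\big((1-X)(Y+Z)\le 1\big) \tag{1}$$

for some $\beta\in[0,\infty]$, where $X,Y,Z$ are independent $\mathrm{Beta}(\beta,1)$ variables. The endpoints $\beta=0$ and $\beta=\infty$ stand for the pairs $(1,1)$ and $(0,1)$. Every point of this curve is attained (Theorem 1). The same restriction applies to partially observed cliques and to rank-one edge-exchangeable graphs.

We also classify the limiting degree distributions (Theorem 2). Each one either decays faster than exponentially or has a regularly varying tail of index $-1$.

Both results rest on converse theorems. If the density converges to a point of $(0,1)$, or if the proportion of leaves converges, then the weights must be regularly varying on an appropriate scale.

## 2 RANDOM CLIQUE COVERS WITH ARBITRARY WEIGHTS

### 2.1 CLIQUES GENERATED FROM A SEQUENCE OF WEIGHTS

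Fix weights $\mu_i\in(0,1)$, $i\in\mathbb N$, with $m=\sum_i\mu_i<\infty$. The atoms of a completely random measure form such a sequence almost surely, provided its Lévy measure $\nu$ on $(0,1)$ is infinite and $\int x\,\nu(dx)<\infty$. We always condition on the weights.

The clique $\mathcal C_n$ contains each vertex $i$ independently with probability $\mu_i$. Each pair in $\mathcal C_n$ is kept independently with a fixed probability $\pi\in(0,1]$, giving a graph $H_n$ on $\mathcal C_n$. The $H_n$ are independent, and

$$G_N=(V_N,E_N)=H_1\cup\dots\cup H_N .$$

We call this the *clique cover model*. The cases $\pi=1$ and $\pi<1$ are the fully and partially observed models of Williamson and Tec (2019).

The density is $D_N=|E_N|/\binom{|V_N|}{2}$. The local clustering coefficient of a vertex is the proportion of pairs of its neighbors that are adjacent, and $\bar C_N$ is its average over $V_N$. A vertex whose neighbors form a clique has coefficient one, and we include vertices of degree at most one in this rule. Other conventions are treated after Theorem 1.

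### 2.2 A WIDER CLASS OF SELECTION MECHANISMS

More generally, let $H_1,H_2,\dots$ be i.i.d. finite graphs with vertex sets $\mathcal C_n\subset\mathbb N$. Suppose the probabilities $\mu_i=\mathbf P(i\in\mathcal C_1)$ lie in $(0,1)$ and have finite sum $m$. Let $p_{ij}$ be the probability that $ij$ is an edge of $H_1$. We call the mechanism *rank one* if, for some $K\ge1$,

$$p_{ij}\ge \mu_i\mu_j/K\quad(i\neq j),\qquad \mathbf P(S\subseteq \mathcal C_1)\le K\prod_{i\in S}\mu_i\quad(|S|\le4).$$

The clique cover model is rank one with $K=1/\pi$.

It remains rank one if the law of $\mathcal C_1$ is reweighted by a bounded function $\psi(|\mathcal C_1|)$ with $\psi(k)>0$ for some $k\ge2$. The upper bound comes from the boundedness of $\psi$. The lower bound comes from completing $\{i,j\}$ to a $k$-set with vertices from $\{1,\dots,k\}$. This covers restricted Indian buffet processes with bounded clique sizes (Williamson et al., 2013). Allowing only size two gives the rank-one edge-exchangeable graphs (Crane and Dempsey, 2018; Janson, 2018).

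## 3 ATTAINABLE GRAPH PROPERTIES

Sections 3.1–3.3 apply to every rank-one mechanism. Section 3.4 concerns the clique cover model. Put

$$u_i=\log(1/\mu_i),\qquad L(s)=\#\{i:u_i\le s\},\qquad L_2(s)=\#\{(i,j):u_i+u_j\le s\},$$

$$\Phi(t)=\sum_i(1-e^{-t\mu_i}),\qquad \Psi(t)=\sum_{i<j}(1-e^{-tp_{ij}}).$$

The function $\Phi$ is increasing, concave and unbounded. Since $\min(1,x)\le2(1-e^{-x})$,

$$L(\log t)+t\sum_{\mu_i<1/t}\mu_i\le2\Phi(t). \tag{2}$$

Let $T_s$ be the threshold graph with vertex set $\{i:u_i\le s\}$ and an edge $ij$ whenever $u_i+u_j\le s$. A function $U$ is *regularly varying* of index $\gamma$ if $U(sx)/U(s)\to x^\gamma$ as $s\to\infty$, for each $x>0$.

### 3.1 SPARSITY

We begin with a version of the strong law for occupancy counts, proved in Appendix A.

**Lemma 1.** *Let $R_1,R_2,\dots$ be i.i.d. random subsets of a countable set, and let $p_a=\mathbf P(a\in R_1)$. Suppose that $\sum_ap_a<\infty$, that infinitely many $p_a$ are positive, and that $\mathbb E[|R_1|\mathbf 1\{a\in R_1\}]\le bp_a$ for a constant $b$ and all $a$. Then almost surely*

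$$|R_1\cup\dots\cup R_N|\sim\sum_a(1-e^{-Np_a}).$$

**Lemma 2.** *Almost surely, $|V_N|\sim\Phi(N)$ and $|E_N|\sim\Psi(N)$, and for every $\varepsilon\in(0,1)$ we have $T_{(1-\varepsilon)\log N}\subseteq G_N$ for all large $N$.*

*Proof.* Lemma 1 applies to the vertex sets with $b=1+Km$, and to the edge sets with $b=K^2(1+m)^2$.

Since $L(s)\le me^s$, the graph $T_{(1-\varepsilon)\log N}$ has $O(N^2)$ vertices and edges. Each is missing from $G_N$ with probability at most $\exp(-N^\varepsilon/K)$. Apply the Borel–Cantelli lemma for rational $\varepsilon$. ∎

In particular $D_N\sim2\Psi(N)/\Phi(N)^2$, so the limit points of the density are deterministic. We call the weights *doubling* if $L(2s)=O(L(s))$ as $s\to\infty$.

**Proposition 1.** *Almost surely, $\liminf D_N>0$ if and only if the weights are doubling.*

*Proof.* Write $s=\log N$. If the weights are doubling, $L$ grows at most polynomially. Hence, for each $\varepsilon>0$,

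$$\Phi(N)\le L((1+\varepsilon)s)+o(1),\qquad 2\Psi(N)\le L_2((1+\varepsilon)s)+o(1). \tag{3}$$

Indeed, the vertices or pairs not counted on the right contribute at most $K\int_{(1+\varepsilon)s}^\infty e^{s-v}L(v)^2\,dv=o(1)$. Lemma 2 now gives $|V_N|=O(L(2s))$ and $|E_N|\ge\binom{L(s/3)}2$ for large $N$. So $\liminf D_N>0$.

For the converse we use the following bound, valid for any weights and any $\theta\in(1/2,1)$:

$$\Psi(N)\le L(\theta s)\,\Phi(N)+4KN^{1-2\theta}\,\Phi(N)^2. \tag{4}$$

The first term accounts for pairs with an endpoint of weight at least $N^{-\theta}$, since $p_{ij}\le\mu_j$. The other pairs contribute at most $KN\big(\sum_{\mu_i<N^{-\theta}}\mu_i\big)^2$, which we bound by (2) with $t=N^\theta$.

If $\liminf D_N>0$, then (4) with $\theta=2/3$ gives $L(s)\le2\Phi(N)=O(L(2s/3))$ for $s=\log N$. By monotonicity, $L(s)=O(L(3s/4))$ for real $s\to\infty$. So the weights are doubling. ∎

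### 3.2 LOCAL CLUSTERING COEFFICIENTS

We first show that a graph that is sparse infinitely often is almost perfectly clustered infinitely often.

**Proposition 2.** *If the weights are not doubling, then $\limsup\bar C_N=1$ almost surely. If $\Phi(t)=t^{\sigma+o(1)}$ for some $\sigma\in(0,1)$, then $D_N\to0$ and $\bar C_N\to1$ almost surely.*

*Proof.* Call a vertex $N$-light if its weight is below $N^{-1/3}$. Let $\lambda_N$ be the total weight of the $N$-light vertices. Then $\lambda_N\to0$, and (2) gives

$$N\lambda_N\le2N^{2/3}\Phi(N^{1/3}). \tag{5}$$

By Lemma 2, the remaining vertices form a clique of $G_N$ for all large $N$. Thus $1-\bar C_N\le B_N/|V_N|$, where $B_N$ counts the vertices with an $N$-light neighbor. A union bound gives

$$\mathbb EB_N\le\sum_i\min(1,KN\mu_i\lambda_N)\le2K\Phi(N\lambda_N).$$

If $\liminf\Phi(N\lambda_N)/\Phi(N)=0$, Fatou's lemma gives $\liminf B_N/|V_N|=0$ almost surely, as required.

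Otherwise there is a constant $M$ with $\Phi(N)\le M\Phi(N\lambda_N)$ for all large $N$. We show that the weights are then doubling. Since $\lambda_N\to0$, for every $A>1$ we have $\Phi(t)\le M\Phi(t/A)$ for all large real $t$. Iteration gives

$$\limsup_{t\to\infty}\frac{\log\Phi(t)}{\log t}\le\frac{\log M}{\log A},$$

so $\Phi(t)=t^{o(1)}$. By (5), $N\lambda_N\le N^{2/3+o(1)}$, and therefore $\Phi(t)\le M\Phi(t^{3/4})$ for large $t$. It follows that $\Phi(t^4)=O(\Phi(t))$. Also, by (2),

$$\Phi(t)\le L(2\log t)+t\sum_{\mu_i<t^{-2}}\mu_i\le L(2\log t)+\frac{2\Phi(t^2)}t=L(2\log t)+o(1).$$

Hence $L(4\log t)\le2\Phi(t^4)=O(L(2\log t))$. This proves the first claim.

Now let $\Phi(t)=t^{\sigma+o(1)}$. Then (2) and (4) give $D_N\to0$. For $N\le N'\le2N$, the count $B_{N'}$ is at most the number of vertices of $G_{2N}$ with an $N$-light neighbor. By (5), that number has expectation at most

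$$4K\Phi(N\lambda_N)\le N^{\sigma(2+\sigma)/3+o(1)}.$$

After division by $\Phi(N)$, this is summable over powers of two. So $B_N/|V_N|\to0$ almost surely. ∎

For doubling weights we compare $G_N$ with a threshold graph. Given a distribution function $F$ on $[0,1]$ and independent $Y,Z\sim F$, define

$$\operatorname{cl}(F)=\int\mathbf P\big(Y+Z\le1\mid Y,Z\le1-x\big)\,dF(x),$$

with the integrand taken to be one where $F(1-x)=0$. Call $F$ *admissible* if $F(x)>0$ for $x>0$, $F$ has no atom at $1$, and $\mathbf P(Y+Z=1)=0$.

**Lemma 3.** *If $F$ is admissible, then $\operatorname{cl}$ is weakly continuous at $F$ and $\operatorname{cl}(F)\ge2\sqrt2-2$.*

*Proof.* Let $F_n\to F$ weakly. For $F$-almost every $x$, we have $F(1-x)>0$ and $1-x$ is not an atom of $F$. For such $x$, the boundary of $\{y,z\le1-x,\ y+z\le1\}$ is $F\otimes F$-null. So the integrand for $F_n$ at $x_n$ converges to the integrand for $F$ at $x$ whenever $x_n\to x$. Couple samples from $F_n$ so that they converge almost surely. Dominated convergence gives continuity.

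By continuity, it suffices to prove the inequality when $F$ has a continuous positive density. Let $a=F(1/2)$, and for $v\in[1/2,1]$ put

$$e(v)=\mathbf P(Y,Z\le v,\ Y+Z\le1),\qquad r(v)=\frac{F(v)^2}{e(v)},\qquad z(v)=\frac{F(v)F(1-v)}{e(v)}.$$

The integrand equals $1$ for $x\ge1/2$ and $1/r(1-x)$ for $x\le1/2$. We have $r(1/2)=1$ and $e'(v)=2F(1-v)F'(v)$, so

$$F(1-v)\,r'(v)=2\big(z(v)-z(v)^2\big)F'(v)\le F'(v)/2.$$

Integrating by parts,

$$\int_0^{1/2}r(1-x)\,dF(x)=a+\int_{1/2}^1F(1-v)\,r'(v)\,dv\le\frac{1+a}2.$$

The Cauchy–Schwarz inequality now gives

$$\operatorname{cl}(F)\ge1-a+\frac{2a^2}{1+a}=(1+a)+\frac2{1+a}-2\ge2\sqrt2-2.\qquad∎$$

Suppose the weights are doubling. By Helly's theorem, every sequence $s_k\to\infty$ has a subsequence along which $L(s_kx)/L(s_k)\to f(x)$ at all continuity points $x>0$ of some $f$. This $f$ is finite, positive, nondecreasing and right-continuous on $(0,\infty)$. We call it a *profile*.

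Set $f(0)=f(0+)$ and regard $f$ as the distribution function of a measure on $[0,\infty)$. Put

$$f^{*2}(t)=\int_{[0,t]}f(t-x)\,df(x).$$

Then $L_2(s_kt)/L(s_k)^2\to f^{*2}(t)$ at continuity points of $f^{*2}$.

**Lemma 4.** *Suppose the weights are doubling and $f$ is a profile along $s_k$. Let $t>0$ be a continuity point of $f$ and $f^{*2}$. Then $F(x)=f(tx)/f(t)$, $0\le x\le1$, is admissible.*

*On the event in Lemma 2, along any sequence $N=N_k$ with $s=\log N\sim ts_k$, the graphs $G_N$ and $T_s$ differ in $o(L(s))$ vertices and $o(L(s)^2)$ edges, and*

$$D_N\to f^{*2}(t)/f(t)^2,\qquad\bar C_N\to\operatorname{cl}(F).$$

*Proof.* Admissibility follows from the positivity of $f$ and the choice of $t$.

For large $k$, both graphs contain $T_{(1-\varepsilon)s}$. That graph has $L((1-\varepsilon)s)$ vertices and $\frac12L_2((1-\varepsilon)s)-O(L(s))$ edges. By (3), both have at most $(1+o(1))L((1+\varepsilon)s)$ vertices and $(\frac12+o(1))L_2((1+\varepsilon)s)$ edges. Let $k\to\infty$ and then $\varepsilon\to0$. Continuity at $t$ gives the comparison of the graphs and the limit of $D_N$.

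The empirical distribution $F_s$ of $u_i/s$ over the vertices of $T_s$ converges weakly to $F$. Fix $\eta\in(0,1)$. A vertex with $u_i\le(1-\eta)s$ has at least $L(\eta s)-1$ neighbors in $T_s$, which is of order $L(s)$ by doubling. For all but $o(L(s))$ of these vertices, the neighborhoods in $G_N$ and $T_s$ differ in $o(L(s))$ elements. Their local clustering coefficients in $G_N$ are therefore within $o(1)$ of the integrand of $\operatorname{cl}(F_s)$ at $u_i/s$.

The limiting proportion of the other vertices vanishes as $\eta\to0$, since $F$ has no atom at $1$. Thus $\bar C_N-\operatorname{cl}(F_s)\to0$, and Lemma 3 applies. ∎

**Proposition 3.** *For every rank-one mechanism, $\limsup\bar C_N\ge2\sqrt2-2\approx0.828$ almost surely.*

*Proof.* If the weights are not doubling, use Proposition 2. Otherwise take any profile. All but countably many $t$ satisfy the hypothesis of Lemma 4, so the bound follows from Lemma 3. ∎

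### 3.3 JOINT LIMITS OF DENSITY AND CLUSTERING

The next lemma turns the convergence of one statistic into regular variation. We use it both here and in Section 3.4.

**Lemma 5.** *Let $U$ be nondecreasing and eventually positive. Suppose every sequence $s_k\to\infty$ has a subsequence along which $U(s_kx)/U(s_k)$ converges, for all $x>0$, to a positive continuous function. Let $\mathcal F$ be the set of these limits.*

*Let $\Lambda$ be a real functional on $\mathcal F\cup\{x^\gamma:\gamma\ge0\}$ such that $f\le g$ on $(0,1]$ implies $\Lambda(f)\le\Lambda(g)$. Suppose this inequality is strict when, in addition, $f<g$ on some interval $(1-\varepsilon,1)$. If $\Lambda$ is constant on $\mathcal F$, then $U$ is regularly varying.*

*Proof.* Call the constant $\Lambda_0$. If $f\in\mathcal F$ and $t>0$, then $f_t(x)=f(tx)/f(t)$ also belongs to $\mathcal F$.

Fix $a>1$ and write $\limsup_{s\to\infty}U(as)/U(s)=a^\gamma$, where $0\le\gamma<\infty$. Choose $f\in\mathcal F$ with $f(a)=a^\gamma$. Since $f_t\in\mathcal F$, we have $f(at)\le a^\gamma f(t)$ for all $t$. Let

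$$Q=\{t\in(0,1]:f(at)=a^\gamma f(t)\}.$$

This set is closed in $(0,1]$ and contains $1$.

For $t\in Q$ and $x\le1$ we have $f_{at}(x)\le f_t(x)$, with equality exactly when $tx\in Q$. Since $\Lambda(f_{at})=\Lambda(f_t)$, the set $Q$ meets every interval $(t-\varepsilon,t)$. It follows that $Q=(0,1]$: if $v\notin Q$, the least element of $Q\cap[v,1]$ would violate this property.

Thus the continuous function $f(t)/t^\gamma$ on $(0,1]$ is invariant under $t\mapsto t/a$. It attains its maximum at some $t_+$ and its minimum at some $t_-$. Then $f_{t_+}(x)\le x^\gamma\le f_{t_-}(x)$ on $(0,1]$, so $\Lambda(x^\gamma)=\Lambda_0$. This equation determines $\gamma$, because $\Lambda(x^\gamma)$ is strictly decreasing in $\gamma$.

The same argument, with the inequalities between $f_{at}$ and $f_t$ reversed, applies to $\liminf U(as)/U(s)$. Hence $U(as)/U(s)\to a^\gamma$, with $\gamma$ independent of $a$. ∎

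For $0<\beta<\infty$ define the graphon

$$W_\beta(x,y)=\mathbf 1\{x^{1/\beta}+y^{1/\beta}\le1\},$$

and let $W_0=1$ and $W_\infty=0$. Convergence to a graphon means convergence of all subgraph densities. The edge density of $W_\beta$ is $\int_0^1(1-x)^\beta\,d(x^\beta)=\delta(\beta)$, which decreases continuously from $1$ to $0$.

**Proposition 4.** *Let $0<\beta<\infty$. If $D_N\to\delta(\beta)$ with positive probability, then $L$ is regularly varying of index $\beta$. Conversely, if $L$ is regularly varying of index $\beta$, then almost surely $G_N\to W_\beta$ and $(D_N,\bar C_N)\to(\delta(\beta),\kappa(\beta))$.*

*Proof.* Suppose $D_N\to\delta=\delta(\beta)$. The weights are doubling by Proposition 1. By Lemma 4, every profile satisfies

$$f^{*2}(t)=\delta f(t)^2 \tag{6}$$

outside a countable set, and hence for all $t>0$ by right-continuity. Since $f(t/2)^2\le f^{*2}(t)\le2f(t/2)f(t)$, we obtain

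$$\tfrac\delta2f(t)\le f(t/2)\le\sqrt\delta\,f(t). \tag{7}$$

In particular, $f(0)=0$.

We next show that $f$ is continuous. Let $\Delta f(t)$ be its jump at $t$, and put $\rho(t)=\Delta f(t)/f(t)$ and $\rho^*=\sup_{t>0}\rho(t)$. By (7), $\rho^*\le1-\delta/2$. The jump of the left side of (6) at $t$ is

$$\int_{[0,t]}\Delta f(t-x)\,df(x)\le\rho^*f^{*2}(t)=\rho^*\delta f(t)^2.$$

The jump of the right side is $(2\rho(t)-\rho(t)^2)\,\delta f(t)^2$. Taking the supremum over $t$ gives $2\rho^*-(\rho^*)^2\le\rho^*$. Since $\rho^*<1$, this forces $\rho^*=0$.

We can now apply Lemma 5 with $U=L$ and $\Lambda(f)=f^{*2}(1)$, interpreting $x^0$ as a unit mass at zero. By (6), $\Lambda=\delta$ on all profiles. Commutativity of convolution gives

$$\Lambda(g)-\Lambda(f)=\int_{[0,1]}(g-f)(1-x)\,d(f+g)(x),$$

so $\Lambda$ is monotone. If $f<g$ on $(1-\varepsilon,1)$, then $f$ is not the constant $1$. So $df$ gives mass $f(\varepsilon)>0$ to $(0,\varepsilon)$, and the inequality is strict. Thus $L$ is regularly varying, and (6) identifies its index as $\beta$.

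Conversely, regularly varying $L$ is doubling and has the single profile $x^\beta$. Lemma 4 then applies along the whole sequence, with $F(x)=x^\beta$. The subgraph densities of $T_s$ converge to those of $W_\beta$ because $F_s\to F$, and $G_N$ has the same limit. Finally, a $\mathrm{Beta}(\beta,1)$ variable conditioned to be at most $v$ has the law of $v$ times an unconditioned one. Hence $\operatorname{cl}(F)=\kappa(\beta)$. ∎

**Theorem 1.** *For every rank-one mechanism, the following hold almost surely.*

1. *If $(D_N,\bar C_N)$ converges, its limit is $(\delta(\beta),\kappa(\beta))$ for some $\beta\in[0,\infty]$.*
2. *If $G_N$ converges to a graphon, it converges to $W_\beta$ for some $\beta\in[0,\infty]$.*

*Conversely, for every $\beta\in[0,\infty]$ and $\pi\in(0,1]$, there is a completely random measure whose clique cover has these limits almost surely.*

*Proof.* In both statements the density converges. If its limit lies in $(0,1)$, apply Proposition 4. If the limit is $0$, then $G_N\to W_\infty$, and $\limsup\bar C_N=1$ by Propositions 1 and 2. If the limit is $1$, then $G_N\to W_0$. In that case only $o(|V_N|^2)$ pairs are non-adjacent and almost all vertices have degree at least $|V_N|/2$, so $\bar C_N\to1$.

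For the converse, the strong law for Poisson processes gives $L(s)\sim\nu[e^{-s},1)$ almost surely.

- For $0<\beta<\infty$, take $\nu[e^{-s},1)=s^\beta$ and use Proposition 4.
- For $\beta=0$, take $\nu[e^{-s},1)=\log(1+s)$ and use Lemma 4 with $f=1$.
- For $\beta=\infty$, take $\nu[e^{-s},1)=e^{s/2}-1$. Then $\Phi(t)=t^{1/2+o(1)}$, and Proposition 2 applies. ∎

For the clique cover model, Theorem 1 and Proposition 3 also hold if we average only over vertices of degree at least two. To see this, apply Lemma 1 to the vertices adjacent in $H_n$ to both $1$ and $2$. By concavity of $\Phi$, the proportion of vertices of degree at least two has lower limit at least $\pi^2\mu_1\mu_2$. So the two averages tend to one together. In the setting of Lemma 4 that proportion tends to one, so the two averages agree asymptotically.

A third convention scores vertices of degree at most one as zero. It can give intermediate limits in sparse graphs, but by Proposition 2 such a limit is just a limit point of the proportion of vertices of degree at least two.

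### 3.4 DEGREE DISTRIBUTION

We return to the clique cover model. Let $\ell_N$ be the proportion of leaves, that is, vertices of degree one, among the non-isolated vertices of $G_N$.

For $0<\sigma\le1$, let $J$ be the positive integer random variable with $\mathbb Ez^J=1-(1-z)^\sigma$. Given $J$, let $S$ contain each $j\in\mathbb N$ independently with probability $1-(1-\pi\mu_j)^J$.

**Theorem 2.** *Suppose that, with positive probability, either $\ell_N$ or the empirical degree distribution converges. Then $\Phi$ is regularly varying of some index $\sigma\in[0,1]$.*

*Conversely, suppose $\Phi$ is regularly varying of index $\sigma$. If $\sigma=0$, the proportion of vertices of each fixed degree tends to zero almost surely. If $\sigma>0$, the empirical degree distribution converges almost surely to the law of $|S|$. For $\sigma=1$ this law has all exponential moments. For $0<\sigma<1$,*

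$$\mathbf P(|S|>k)\sim\frac{\pi^\sigma}{\Gamma(1-\sigma)}\,\Phi^{-1}(k)^{-\sigma}, \tag{8}$$

*which is regularly varying of index $-1$.*

*Proof.* For a nonempty finite or cofinite set $A\subseteq\mathbb N$, let $X_N(A)$ count the vertices of $G_N$ with a neighbor in $A$. Put

$$h(A)=1-\prod_{j\in A}(1-\pi\mu_j).$$

Vertex $i$ has a neighbor in $A$ within $H_1$ with probability $\mu_ih(A\setminus\{i\})$, and $h(A\setminus\{i\})\to h(A)>0$ as $i\to\infty$. Since $\mathbb E[|\mathcal C_1|\mathbf 1\{i\in\mathcal C_1\}]\le(1+m)\mu_i$, Lemma 1 applies.

By concavity, the ratio of its $i$th summand to $1-e^{-N\mu_ih(A)}$ lies between $h(A\setminus\{i\})/h(A)$ and $1$. Hence almost surely, simultaneously for these countably many sets $A$,

$$X_N(A)\sim\Phi(h(A)N). \tag{9}$$

*Convergence forces regular variation.* Let $a=h(\mathbb N)$ and $b_j=h(\mathbb N\setminus\{j\})/a$. Then $0<b_j<1$ and $1-b_j\le\mu_j/a$. By (9) and concavity, the proportion of non-isolated vertices has lower limit at least $a$. So convergence of the degree distribution implies convergence of $\ell_N$, and we may assume the latter.

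The number of leaves attached to $j$ is $X_N(\mathbb N)-X_N(\mathbb N\setminus\{j\})$. The number attached to vertices $j>r$ is at most $X_N(\mathbb N)-X_N(\{1,\dots,r\})$. Divided by $X_N(\mathbb N)$, this has upper limit at most $1-h(\{1,\dots,r\})/a$, which vanishes as $r\to\infty$. Also $0\le1-\Phi(b_jt)/\Phi(t)\le1-b_j$. Therefore

$$\ell_N=\sum_j\left(1-\frac{\Phi(b_jaN)}{\Phi(aN)}\right)+o(1). \tag{10}$$

We apply Lemma 5 with $U=\Phi$ and $\Lambda(f)=\sum_j(f(b_j)-1)$. The functions $\Phi(sx)/\Phi(s)$ are concave and lie between $\min(1,x)$ and $\max(1,x)$. This gives the required subsequential limits and the convergence of the series.

The same bounds show that $\Phi(s')\sim\Phi(s)$ when $s'\sim s$. So each $f\in\mathcal F$ arises along a sequence $s_k=aN_k$. By (10) and dominated convergence, $\Lambda(f)=-\lim\ell_N$ for every $f\in\mathcal F$.

The functional $\Lambda$ is monotone. It is strict in the required sense because $b_j<1$ and $b_j\to1$. Thus $\Phi$ is regularly varying, with index at most one by concavity.

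*The limit.* If $\Phi$ is regularly varying of index $\sigma$, then (9) gives $X_N(A)/|V_N|\to h(A)^\sigma$. For $\sigma=0$, each fixed vertex is adjacent to all but $o(|V_N|)$ vertices, which proves the claim.

For $\sigma>0$, the proportion of vertices whose neighborhood is contained in a given finite set $B$ converges to

$$1-h(B^c)^\sigma=\mathbb E\big[(1-h(B^c))^J\big]=\mathbf P(S\subseteq B).$$

By inclusion–exclusion, the proportion whose neighborhood equals $B$ converges to $\mathbf P(S=B)$. Since $S$ is almost surely finite, Scheffé's lemma gives convergence in total variation. The degree distribution therefore converges to the law of $|S|$.

*The tail.* If $\sigma=1$, then $J=1$, and $|S|$ is a sum of independent Bernoulli variables with summable means. It has all exponential moments.

Let $0<\sigma<1$. Then

$$\mathbf P(J>n)=\prod_{l=1}^n(1-\sigma/l)\sim n^{-\sigma}/\Gamma(1-\sigma).$$

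Given $J=n$, the variable $|S|$ is a sum of independent Bernoulli variables. Its mean is increasing in $n$ and equals $\Phi(\pi n)+O(1)$ by (11) below.

Put $n_k=\Phi^{-1}(k)/\pi$. The inverse of an increasing regularly varying function of index $\sigma>0$ is regularly varying of index $1/\sigma$ (Bingham et al., 1987, Theorem 1.5.12), so $n_k$ has index $1/\sigma$. For $n\sim(1\pm\varepsilon)n_k$, the conditional mean is asymptotic to $(1\pm\varepsilon)^\sigma k$. Chernoff's bounds give a constant $c_\varepsilon>0$ such that, for large $k$,

$$\mathbf P\big(J>(1+\varepsilon)n_k\big)-e^{-c_\varepsilon k}\le\mathbf P(|S|>k)\le\mathbf P\big(J>(1-\varepsilon)n_k\big)+e^{-c_\varepsilon k}.$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves (8). ∎

## 4 RELATED WORK

Williamson and Tec (2019) use the stable beta process of Teh and Görür (2009). They bound the clustering coefficient away from zero, and they argue for power-law degrees from the power law of clique memberships. They do not identify the limiting clustering coefficient or the degree exponent. Both follow from our results (Section 5.1).

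The closest work on dense limits is Janson (2018), on the edge-exchangeable graphs of Crane and Dempsey (2018) and Cai et al. (2016). His Section 8 obtains the half graphon $W_1$ from geometric weights and extends this to stretched exponential weights. For edge-exchangeable graphs, the existence of limits $W_\beta$ is thus due to him. He also gives a sparse example with power-law degrees. What we add is the converse: there are no other graphon limits, and convergence of the density alone determines which one occurs. Eriksson (2025) characterizes eventual connectedness and completeness of edge-exchangeable graphs. The general theory of threshold graph limits is due to Diaconis et al. (2008).

For graphs with conditionally independent edges and infinite-mean Pareto weights, Avena et al. (2025) obtain degree exponent two. In the same model, Catanzaro et al. (2026) find that the average clustering coefficient over vertices of degree at least two tends to one. Their explanation, that low-degree vertices attach to a densely connected core, is the mechanism in the first step of Proposition 2. These papers begin with power-law weights. Our results show that, for clique covers, no other weights produce a different exponent or a different sparse clustering limit.

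Intermediate clustering coefficients do occur under other scalings. Examples are random intersection graphs whose parameters vary with the number of vertices (Bloznelis, 2013; Bloznelis and Leskelä, 2023) and graphex processes (Caron et al., 2023). In those models, the graph does not grow by repeated sampling from one fixed weight sequence.

Lemma 1 and the law of $J$ come from classical occupancy theory (Karlin, 1967; Gnedin et al., 2007). Results that deduce regular variation from the convergence of a ratio are called Mercerian (Bingham et al., 1987, Chapter 5). The proof of Lemma 5 adapts a standard maximum-principle argument for the convolution equation of Choquet and Deny (1960). It uses monotonicity in place of linearity, which allows us to treat the quadratic equation (6).

## 5 EXAMPLES

### 5.1 THE BETA AND STABLE BETA PROCESSES

For $\alpha>0$, $0\le\sigma<1$ and $c>-\sigma$, consider the Lévy measure

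$$\nu(dx)=\frac{\alpha\,\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}\,x^{-\sigma-1}(1-x)^{c+\sigma-1}\,dx.$$

If $\sigma>0$, then almost surely $L(s)\sim Ae^{\sigma s}$ and $\Phi(t)\sim A\Gamma(1-\sigma)t^\sigma$, where

$$A=\frac{\alpha\,\Gamma(1+c)}{\sigma\,\Gamma(1-\sigma)\Gamma(c+\sigma)}.$$

By Proposition 2 and Theorem 2, $(D_N,\bar C_N)\to(0,1)$, and the limiting degree tail is asymptotic to $A\pi^\sigma/k$. The degree exponent is therefore two, although the number of cliques per vertex has exponent $1+\sigma$.

If $\sigma=0$, then $L(s)\sim\alpha cs$, so $\beta=1$. For all $\alpha$, $c$ and $\pi$, the density tends to $1/2$ and the clustering coefficient tends to

$$\kappa(1)=1-\frac12\int_0^{1/2}\Big(2-\frac1{1-x}\Big)^2dx=2\log2-\frac12\approx0.886.$$

### 5.2 A SPARSE COVER WHOSE CLUSTERING OSCILLATES

The upper limit in Proposition 2 cannot be replaced by a limit, even when $D_N\to0$. Take $\pi=1$, $M_1=2$ and $M_{k+1}=M_k^{10}$. Let block $k$ consist of $M_k^9$ vertices of weight $M_k^{-10}$.

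**Proposition 5.** *For these weights, almost surely $D_N\to0$, $\liminf\bar C_N=0$ and $\limsup\bar C_N=1$.*

*Proof.* Suppose $M_k^{39/2}\le N<M_{k+1}^{39/2}$. Block $k+1$ alone gives $\Phi(N)\ge M_k^{19/2}/2$. Only the $O(M_k^9)$ vertices of the first $k$ blocks can have weight at least $N^{-20/39}$. So (4) gives $D_N\to0$, and Propositions 1 and 2 give $\limsup\bar C_N=1$.

Now write $M=M_k$ and take $N=M^{15}$. By Lemma 2, all of block $k$ is eventually present and $|V_N|\sim M^9$.

Fix a vertex in this block. With probability tending to one, it lies in $(1+o(1))M^5$ cliques. Given these cliques, the other vertices of the block are its neighbors independently, each with probability $(1+o(1))M^{-5}$. Its degree therefore exceeds $M^4/2$ with probability tending to one. Its expected number of neighbors outside the block is $O(M)$.

Any triangle lies in one generating clique or uses three distinct ones. So the expected number of triangles inside the block that contain this vertex is at most

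$$M^{18}\big(NM^{-30}+(NM^{-20})^3\big)=2M^3.$$

Its local clustering coefficient thus tends to zero in probability. By symmetry, so does $\bar C_N$ along this sequence, and a further subsequence converges almost surely. ∎

## 6 DISCUSSION

The weights of a clique cover give little asymptotic control over clustering or degree. If the density and the clustering coefficient both converge, the first determines the second, and the power-law exponent cannot be adjusted at all. These statements concern fixed weights and growing $N$. They do not conflict with good fits at a single graph size.

Exchangeability alone does not impose these restrictions. For example, take disjoint copies of a fixed connected graph, and sample edges from copy $k$ with probability proportional to $2^{-k}$. Almost all copies that have appeared are then complete, so the limiting clustering coefficient is that of the fixed graph. An i.i.d. selection mechanism with adjustable sparse clustering must therefore leave the rank-one class, and some such mechanisms exist.

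One question remains when the density is allowed to oscillate. By Theorem 1 and the continuity of $\kappa$, every value in $[2\log2-\frac12,\,1]$ is a limiting clustering coefficient. By Proposition 3, no value below $2\sqrt2-2$ is. We have not determined whether a cover with oscillating density can have a clustering limit below $\min_\beta\kappa(\beta)$.

## A PROOF OF LEMMA 1

Let $X_N=|R_1\cup\dots\cup R_N|$. Its mean $m_N=\sum_a(1-(1-p_a)^N)$ increases to infinity and has bounded increments.

Put $p_{aa'}=\mathbf P(a,a'\in R_1)$. The indicators that $a$ and $a'$ have been covered have covariance $x^N-y^N$, where $x=\mathbf P(a,a'\notin R_1)$ and $y=(1-p_a)(1-p_{a'})$. Since $x\le1-p_a$ and $x-y\le p_{aa'}$, this covariance is at most $Np_{aa'}(1-p_a)^{N-1}$. The bound includes the case $a=a'$. Summing,

$$\operatorname{Var}X_N\le b\sum_aNp_a(1-p_a)^{N-1}\le b\,m_N.$$

Let $N_k$ be the first $N$ with $m_N\ge k^2$, so that $m_{N_k}=k^2+O(1)$. Chebyshev's inequality and the Borel–Cantelli lemma give $X_{N_k}\sim m_{N_k}$ almost surely. Monotonicity extends this to $X_N\sim m_N$. Finally, for $p\in[0,1]$,

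$$0\le e^{-Np}-(1-p)^N\le Np^2e^{-Np}\le p, \tag{11}$$

so $m_N=\sum_a(1-e^{-Np_a})+O(1)$. ∎
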